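# Distributed Composite Optimization with Private Non-Smooth Functions When Only the Total Objective Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study consensus optimization on a connected undirected network. Each agent holds a function with Lipschitz gradient and a private closed convex non-smooth function. The smooth terms, and even their sum, may be non-convex. We assume that the total objective is convex and has a minimizer, and that a relative-interior condition holds. We give a synchronous algorithm with local step-sizes and a shared random seed, and an asynchronous version in which agents wait for their neighbors. Both converge almost surely to the minimum-norm solution, with objective error $O(k^{-4/5})$ up to logarithms after $k$ communication rounds. For Lipschitz problems on a common bounded domain, a tuned run reaches accuracy $\varepsilon$ in $O(\varepsilon^{-5/4})$ rounds with probability at least $4/5$. On path graphs and in sufficiently high dimension, every linear-span method based on gradients and proximal steps needs $\Omega(\varepsilon^{-5/4}/\sqrt{\log(1/\varepsilon)})$ rounds on this class. For such methods, giving up local convexity therefore changes the optimal exponent from $1$ to $5/4$.

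**Keywords:** distributed optimization; non-smooth function; non-convex local objective; proximal operator; communication complexity

**MSC:** 68W15; 90C25; 90C60

## 1. Introduction

Consider $m\ge2$ agents, where agent $i$ holds the private function

$$F_i(\bar x)=f_i(\bar x)+g_i(\bar x),\qquad \bar x\in\mathbb R^n. \tag{1}$$

Here $f_i$ has a Lipschitz gradient, and $g_i$ is convex and is accessed through its proximal operator. The agents minimize $F=\sum_iF_i$ by communicating along the edges $\mathcal E$ of a graph. That is, they solve

$$\min_{x_1,\dots,x_m}\ \sum_{i=1}^mF_i(x_i)\quad\text{s.t.}\quad x_i=x_j,\ (i,j)\in\mathcal E. \tag{2}$$

Shi, Ran, Tang and Wu [1] treat (2) by operator splitting with uncoordinated step-sizes. Their main theorems give convergence of a synchronous algorithm and almost sure convergence under random activation. They assume that every $f_i$ is convex, and they state no rate.

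The locally convex case is well understood. Related algorithms include PG-EXTRA [2] and TriPD [3]. For Lipschitz objectives, the optimal number of communication rounds has order $1/\varepsilon$ on fixed networks [4–6] and on time-varying ones [7]. Recent work adds adaptive step-sizes [8] and accelerated residual rates for monotone inclusions [9].

Convexity of $F$, however, need not pass to its parts. A quadratic cost may be convex only on the intersection of the agents' constraint sets. A non-convex sparsity penalty may be calibrated so that it becomes convex together with the full data term [10], although no single agent holds enough data for this. The first experiment in [1] itself draws the diagonal entries of its local quadratic forms from $[-8,8]$.

Several results apply without local convexity. Ye et al. [11] allow non-convex $f_i$ when their sum is strongly convex and the regularizer is common to all agents. Kovalev et al. [12] minimize a convex sum of two smooth terms, one of which may be non-convex. For Lipschitz $F$, methods that aggregate subgradients over the whole network need order $\varepsilon^{-2}$ aggregations, or $n^{1/4}/\varepsilon$ with randomized smoothing [5]. Methods for general weakly convex constrained problems reach $\varepsilon$-stationarity in about $\varepsilon^{-5/2}$ steps [13]. To our knowledge, the dimension-free communication complexity of (2) with private non-smooth terms has not been determined when only $F$ is convex.

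**Contributions:**

1. We obtain both convergence conclusions of [1], for new algorithms, with convexity of each $f_i$ replaced by convexity of $F$. Extended-valued $g_i$ are allowed under a relative-interior condition. The limit is the minimum-norm solution, and the objective error is almost surely $O(k^{-4/5}\log^{9/5}k)$ (Theorems 1 and 2). No global problem or network constant is needed. The agents share a random seed, and a slower deterministic variant does without it.
2. For Lipschitz problems on a common bounded domain, a tuned run needs $O(\varepsilon^{-5/4})$ rounds with probability at least $4/5$. The bound reduces to the known order $1/\varepsilon$ when the $f_i$ are convex (Theorem 3).
3. For linear-span methods on path graphs, in high dimension and for small $\varepsilon$, we prove a lower bound that matches Theorem 3 up to the square root of a logarithm (Theorem 4).

The algorithms are assembled from known tools. The outer loop is an accelerated proximal point method [14,15], analyzed as in stochastic approximation [16]. The inner loop is an accelerated linearized augmented Lagrangian method in the style of Xu [17]. Its bias is removed by randomized multilevel estimation [18]. The closest algorithmic precedent is Asi et al. [19], who use such estimates of Moreau-envelope gradients inside accelerated methods. The lower bound builds on Nesterov's chain function [20] and on the odd–even splitting of [4,5]. Its new element is a non-convex coupling that blocks each agent while keeping the sum convex.

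**Organization:** Section 2 collects notation and assumptions. Section 3 develops the algorithms, and Section 4 proves their convergence. Section 5 gives the upper and lower complexity bounds. Section 6 concludes.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the network and $\mathcal N_i$ the set of neighbors of agent $i$. In one *round*, every agent sends one vector to its neighbors. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$, $\delta_X$ for the indicator function of a set $X$, and $\operatorname{ri}$ for the relative interior. On a space with inner-product norm $\|\cdot\|$, we set $\operatorname{prox}_h(v)=\arg\min_y\{h(y)+\frac12\|y-v\|^2\}$ and $\|y\|_P^2=\langle y,Py\rangle$. All spaces are finite-dimensional.

**Lemma 1** ([21]). *Let $h$ be proper, closed and convex, and let $\Phi(v)=\min_y\{h(y)+\frac12\|y-v\|^2\}$. Then $\Phi$ is convex and differentiable, and it has the same infimum and minimizers as $h$. Both $\operatorname{prox}_h$ and $\nabla\Phi=I-\operatorname{prox}_h$ are nonexpansive.*

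**Lemma 2** ([21]). *Let $\Phi$ be a real-valued convex function with minimum-norm minimizer $x^*$. For $\mu>0$, let $x^*_\mu$ minimize $\Phi+\frac\mu2\|\cdot\|^2$. Then $\|x_\mu^*\|\le\|x^*\|$, and $x^*_\mu\to x^*$ as $\mu\to0$.*

**Lemma 3** ([22], Theorem 23.8). *If $g_1,\dots,g_m$ are proper convex functions and $\bigcap_i\operatorname{ri}\operatorname{dom}g_i\neq\emptyset$, then $\partial(\sum_ig_i)=\sum_i\partial g_i$.*

**Assumption 1.** *The graph $\mathcal G$ is undirected and connected.*

**Assumption 2.** *The functions satisfy the following conditions.*

1. *Each $f_i:\mathbb R^n\to\mathbb R$ has a $1/\beta_i$-Lipschitz gradient.*
2. *Each $g_i$ is proper, closed and convex, and $\bigcap_i\operatorname{ri}\operatorname{dom}g_i\ne\emptyset$.*
3. *$F=\sum_i(f_i+g_i)$ is convex and attains its minimum $F^*$.*

The hypotheses of [1], where each $f_i$ is convex and each $g_i$ is real-valued, imply Assumption 2.

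We denote the minimum-norm minimizer of $F$ by $\bar x^*$. We also fix numbers $\ell_i\in[0,1/\beta_i]$ such that $f_i+\frac{\ell_i}2|\cdot|^2$ is convex. The choice $\ell_i=1/\beta_i$ is always valid.

## 3. Algorithm Development

Agent $i$ chooses $\gamma_i>0$, and each edge carries a weight $\lambda_{ij}=\lambda_{ji}>0$. We equip $\mathcal H=(\mathbb R^n)^m$ with the inner product $\langle x,y\rangle=\sum_i\gamma_i^{-1}x_i^{\mathrm T}y_i$. Norms, gradients and adjoints on $\mathcal H$ refer to this inner product. Define $K$, with values in the Euclidean space $(\mathbb R^n)^{\mathcal E}$, and $W=K^*K$ by

$$(Ky)_{(i,j)}=\sqrt{\lambda_{ij}}\,(y_i-y_j)\quad(i<j),\qquad (Wy)_i=\gamma_i\sum_{j\in\mathcal N_i}\lambda_{ij}(y_i-y_j).$$

The kernel of $K$ is the consensus subspace. Let $1/\chi$ be the smallest positive eigenvalue of $W$.

Put $f(y)=\sum_if_i(y_i)$ and $g(y)=\sum_ig_i(y_i)$. Problem (2) is the minimization of $H=f+g+\delta_{\ker K}$. This function is convex, although $f+g$ need not be. Its minimum-norm minimizer is $x^*=(\bar x^*,\dots,\bar x^*)$.

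For a parameter $\vartheta>0$ and a center $v\in\mathcal H$, consider the subproblem

$$\min_y\ \Psi_v(y):=f(y)+g(y)+\frac\vartheta2\|y-v\|^2\quad\text{s.t.}\quad Ky=0. \tag{3}$$

Its solution is $p(v)=\operatorname{prox}_{H/\vartheta}(v)$. By Lemma 1, the function $\Phi(v)=\Psi_v(p(v))/\vartheta$ is convex, with

$$\nabla\Phi(v)=v-p(v),\qquad \min\Phi=F^*/\vartheta.$$

For suitable $\vartheta$, every local term of $\Psi_v$ is strongly convex. We therefore estimate $p(v)$ by a convex distributed method and use the estimate to minimize $\Phi$.

### 3.1. Synchronous Algorithm 1

The inner loop starts from $y^0=v$ and $u^0=0$. It uses $\rho_r=3+\vartheta r/8$ and $\eta_r=\rho_r+6$. In round $r=0,1,\dots$, agent $i$ exchanges $y_i^r$ with its neighbors and computes

$$\begin{aligned}
u_i^r&=u_i^{r-1}+\rho_{r-1}(Wy^r)_i\qquad(\text{if } r\ge1),\\
y_i^{r+1}&=\operatorname{prox}_{\gamma_ig_i/\eta_r}\Big(y_i^r-\eta_r^{-1}\big[\gamma_i\nabla f_i(y_i^r)+\vartheta(y_i^r-v_i)+u_i^r+\rho_r(Wy^r)_i\big]\Big).
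\end{aligned}\tag{4}$$

After $N$ rounds, each agent knows its own block of

$$Y_N(v)=\sum_{r<N}\rho_ry^{r+1}\Big/\sum_{r<N}\rho_r .$$

To remove the bias of $Y_N(v)$, draw an integer $J\ge1$ with $\mathbb P(J=j)=2\cdot3^{-j}$, run $2^JN$ rounds, and set

$$\hat p_N(v)=Y_N(v)+\frac{3^J}{2}\big(Y_{2^JN}(v)-Y_{2^{J-1}N}(v)\big). \tag{5}$$

All agents use the same $J$, and successive draws are independent.

A *stage* with parameters $(T,N,\mu)$ starts from $x^0=z^0=0$. For $t=0,\dots,T-1$, with $\theta_t=2/(t+2)$ and $\alpha_t=(t+1)/8$, it computes

$$\begin{aligned}
v^t&=(1-\theta_t)x^t+\theta_tz^t,\\
z^{t+1}&=z^t-\alpha_t\big((1+\mu)v^t-\hat p_N(v^t)\big),\\
x^{t+1}&=(1-\theta_t)x^t+\theta_tz^{t+1}.
\end{aligned}\tag{6}$$

The stage returns $\hat y=Y_N(x^T)$.

> **Algorithm 1** Synchronous multilevel proximal method
>
> **Input:** $\gamma_i$, $\lambda_{ij}$, $\vartheta$ and a shared random seed.
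>
> **For** $q=1,2,\dots$ **do:**
> 1. Run a stage with $T=4^q$, $N=q8^q$ and $\mu=q16^{-q}$.
> 2. Each agent replaces its estimate by its block of the stage output.
>
> **Output after $k$ rounds:** the result $\hat y^k$ of the last completed stage.

The *deterministic variant* uses $Y_N$ in place of $\hat p_N$ in (6) and takes $N=q16^q$.

**Remark 1.** *In each round an agent evaluates one gradient and one proximal operator. It stores a constant number of vectors. Only (4) involves communication. In contrast to [1], the method has nested loops and follows a prescribed schedule of coefficients.*

### 3.2. Asynchronous Algorithm 2

We use the activation model of [1]. Time is divided into ticks, and a random set of agents is active at each tick.

**Assumption 3.** *The active sets are independent and identically distributed over ticks, and agent $i$ is active with probability $\pi_i>0$.*

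Algorithm 1 is transferred to this model by a standard local synchronizer [23].

> **Algorithm 2** Asynchronous version
>
> Each agent counts its completed rounds and buffers incoming messages. The messages of the first round are all zero.
>
> **At each tick**, an active agent that holds all neighbors' messages for its next round executes that round of Algorithm 1. It then sends its message for the following round. All other agents keep their states.

The counters of adjacent agents differ by at most one, so two buffered messages per neighbor suffice. The agents need not know the probabilities $\pi_i$ or the tick index.

## 4. Convergence Analysis

Throughout this section, Assumptions 1 and 2 hold together with the following condition.

**Assumption 4.** *For every agent $i$,*

$$0<\gamma_i\le2\beta_i,\qquad \gamma_i\sum_{j\in\mathcal N_i}\lambda_{ij}\le\frac12,\qquad 2\gamma_i\ell_i\le\vartheta\le4 .$$

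The choices $\vartheta=4$ and $\lambda_{ij}=1/(2\max\{\gamma_i|\mathcal N_i|,\gamma_j|\mathcal N_j|\})$ always satisfy the last two conditions and use only neighbor information.

Assumption 4 has two consequences. First,

$$\|Ky\|^2\le2\sum_i\sum_{j\in\mathcal N_i}\lambda_{ij}|y_i|^2\le\|y\|^2,$$

so $0\preceq W\preceq I$. Second, $S_v=f+\frac\vartheta2\|\cdot-v\|^2$ is $\vartheta/2$-strongly convex and has a $6$-Lipschitz gradient.

We call $w$ a *multiplier at $v$* if $p(v)$ minimizes $\Psi_v+\langle w,K\cdot\rangle$ over $\mathcal H$. Fix $D>0$ with $\|x^*\|\le D$. Lemma 1 gives

$$\|v-p(v)\|\le\|v-x^*\|\le4D\qquad\text{whenever }\|v\|\le3D. \tag{7}$$

**Lemma 4.** *There is a constant $B\ge21D$ such that every $v$ with $\|v\|\le3D$ has a multiplier of norm at most $B$.*

**Proof.** Write $p(v)=(\bar p,\dots,\bar p)$. Optimality in (3) and Lemma 3 give $\sigma_i\in\partial g_i(\bar p)$ with

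$$\sum_i\sigma_i=\sigma:=-\sum_i\big(\nabla f_i(\bar p)+\vartheta(\bar p-v_i)/\gamma_i\big).$$

By (7), $\bar p$ and $\sigma$ are bounded uniformly in $v$. We show that the $\sigma_i$ can be chosen uniformly bounded as well.

Take $x^\circ\in\bigcap_i\operatorname{ri}\operatorname{dom}g_i$. Let $U_i$ be the subspace parallel to the affine hull of $\operatorname{dom}g_i$, with orthogonal projector $\Pi_i$. There are $r_0>0$ and $C$ such that $g_i(x^\circ+e)\le C$ for all $i$ and all $e\in U_i$ with $|e|\le r_0$. Applying the subgradient inequality at these points and summing over $i$ yields

$$r_0\sum_i|\Pi_i\sigma_i|\le mC-\sum_ig_i(\bar p)+\sigma^{\mathrm T}(\bar p-x^\circ).$$

The right side is bounded above, since each $g_i$ has an affine minorant. Hence $\sigma-\sum_i\Pi_i\sigma_i$ is a bounded element of $\sum_iU_i^\perp$. A fixed linear right inverse of the summation map splits it into bounded vectors $\nu_i\in U_i^\perp$. Replace $\sigma_i$ by $\Pi_i\sigma_i+\nu_i$. This is still a subgradient of $g_i$ at $\bar p$, and the sum is unchanged.

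Now define

$$s_i=\gamma_i\big(\nabla f_i(\bar p)+\sigma_i\big)+\vartheta(\bar p-v_i). \tag{8}$$

Then $s\in\partial\Psi_v(p(v))$ and $s\perp\ker K$. Thus $s=-K^*w$ for some $w$ with $\|w\|\le\sqrt\chi\,\|s\|$. Since $\Psi_v$ is convex, $w$ is a multiplier. $\square$

**Lemma 5.** *Let $\|v\|\le3D$, $p=p(v)$ and $Y=Y_N(v)$. Then*

$$\|Y-p\|\le\frac{8B}{\vartheta N},\qquad \|KY\|\le\frac{40B}{\vartheta N^2},\qquad |\Psi_v(Y)-\Psi_v(p)|\le\frac{40B^2}{\vartheta N^2}. \tag{9}$$

**Proof.** Put $w^0=0$ and $w^{r+1}=w^r+\rho_rKy^{r+1}$, so that $u^r=K^*w^r$. Let $P_r=6I+\rho_r(I-W)$. The proximal step in (4) is equivalent to

$$P_r(y^r-y^{r+1})-\nabla S_v(y^r)-K^*w^{r+1}\in\partial g(y^{r+1}).$$

Smoothness and strong convexity give

$$S_v(y^{r+1})-S_v(p)\le\langle\nabla S_v(y^r),y^{r+1}-p\rangle+3\|y^{r+1}-y^r\|^2-\frac\vartheta4\|y^r-p\|^2 .$$

Add the subgradient inequality for $g$. Using $Kp=0$, the three-point identity and $P_r\succeq6I$, we obtain

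$$\Psi_v(y^{r+1})-\Psi_v(p)+\langle w^{r+1},Ky^{r+1}\rangle\le\frac12\|y^r-p\|^2_{P_r-\vartheta I/2}-\frac12\|y^{r+1}-p\|_{P_r}^2. \tag{10}$$

For every $w$,

$$\rho_r\langle w-w^{r+1},Ky^{r+1}\rangle\le\frac12\|w-w^r\|^2-\frac12\|w-w^{r+1}\|^2. \tag{11}$$

Since $\rho_{r+1}\ge3$, we also have

$$\rho_{r+1}P_{r+1}-\rho_rP_r=\frac\vartheta8\big(6I+(\rho_r+\rho_{r+1})(I-W)\big)\preceq\frac\vartheta2\rho_{r+1}I.$$

Therefore $\rho_r$ times (10), added to (11), telescopes over $r$. Moreover $\rho_0P_0\preceq27I$, $\sum_{r<N}\rho_r\ge\vartheta N^2/16$, and $27\|v-p\|^2\le B^2$ by (7). Convexity of $\Psi_v$ then gives

$$\Psi_v(Y)-\Psi_v(p)+\langle w,KY\rangle\le\frac{8(B^2+\|w\|^2)}{\vartheta N^2}\qquad\text{for all }w. \tag{12}$$

For the multiplier from Lemma 4, the left side is at least $\frac\vartheta4\|Y-p\|^2$. This proves the first bound in (9). It also shows that $\Psi_v(Y)-\Psi_v(p)\ge-B\|KY\|$.

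Taking the supremum in (12) over $\|w\|\le2B$ gives

$$\Psi_v(Y)-\Psi_v(p)+2B\|KY\|\le\frac{40B^2}{\vartheta N^2}.$$

The last two inequalities imply the other two bounds in (9). $\square$

**Lemma 6.** *The estimator (5) uses $4N$ rounds in expectation. If $\|v\|\le3D$, then*

$$\mathbb E\,\hat p_N(v)=p(v),\qquad \mathbb E\|\hat p_N(v)-p(v)\|^2\le\frac{864B^2}{\vartheta^2N^2}.$$

**Proof.** We have $\mathbb E\,2^J=2\sum_{j\ge1}(2/3)^j=4$. By (9),

$$\|Y_{2^jN}(v)-Y_{2^{j-1}N}(v)\|\le\frac{24B}{2^j\vartheta N}.$$

Hence the expectation of the second term in (5) is an absolutely convergent telescoping series with sum $p(v)-Y_N(v)$. The variance of that term is at most its second moment, which is at most

$$\frac{576B^2}{\vartheta^2N^2}\sum_{j\ge1}\frac{3^j}{2\cdot4^j}=\frac{864B^2}{\vartheta^2N^2}.\qquad\square$$

**Lemma 7.** *Let $\hat y$ be the output of a stage with $0\le\mu\le1$. With probability at least $1-81T^3B^2/(\vartheta ND)^2$,*

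$$|f(\hat y)+g(\hat y)-F^*|\le\vartheta D^2\Big(\frac{32}{T^2}+\frac\mu2\Big)+\frac{104B^2}{\vartheta N^2},\qquad \|K\hat y\|\le\frac{40B}{\vartheta N^2}, \tag{13}$$

*and, if $\mu>0$,*

$$\|\hat y-x^*\|\le\frac{8B}{\vartheta N}+\frac{8D}{T\sqrt\mu}+\|x^*_\mu-x^*\|. \tag{14}$$

*If $Y_N$ replaces $\hat p_N$ in (6), these bounds hold whenever $N\ge2T^2B/(\vartheta D)$.*

**Proof.** The function $\Phi_\mu=\Phi+\frac\mu2\|\cdot\|^2$ is convex with a $2$-Lipschitz gradient. It is minimized at $x_\mu^*$, where we set $x_0^*=x^*$. Let $A_t=t(t+1)/16$, so that

$$\alpha_t=A_{t+1}-A_t=\theta_tA_{t+1},\qquad A_{t+1}\theta_t^2\le\frac14.$$

Define

$$e^t=p(v^t)-\hat p_N(v^t),\qquad V_t=A_t\big(\Phi_\mu(x^t)-\Phi_\mu(x_\mu^*)\big)+\frac12\|z^t-x_\mu^*\|^2 .$$

Since $x^{t+1}-v^t=\theta_t(z^{t+1}-z^t)$, smoothness and convexity give

$$A_{t+1}\Phi_\mu(x^{t+1})\le A_t\Phi_\mu(x^t)+\alpha_t\Phi_\mu(x_\mu^*)+\alpha_t\langle\nabla\Phi_\mu(v^t),z^{t+1}-x_\mu^*\rangle+\frac14\|z^{t+1}-z^t\|^2 .$$

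Substitute $\alpha_t\nabla\Phi_\mu(v^t)=z^t-z^{t+1}-\alpha_te^t$. The three-point identity and Young's inequality yield

$$V_{t+1}\le V_t-\alpha_t\langle e^t,z^t-x_\mu^*\rangle+\alpha_t^2\|e^t\|^2. \tag{15}$$

Let $\tau$ be the first index with $V_\tau>2D^2$, and let $\tau=\infty$ if there is none. For $t<\tau$ we have $\|z^t-x_\mu^*\|\le2D$, and hence $\|z^t\|\le3D$. The points $x^t$ and $v^t$ are convex combinations of $z^0,\dots,z^t$, so their norms are also at most $3D$. Set

$$Z_1=-\sum_{t<\min(\tau,T)}\alpha_t\langle e^t,z^t-x^*_\mu\rangle,\qquad Z_2=\sum_{t<\min(\tau,T)}\alpha_t^2\|e^t\|^2,\qquad \Sigma=\frac{T^3}{64}\cdot\frac{864B^2}{\vartheta^2N^2}.$$

By Lemma 6, $Z_1$ is a sum of martingale differences, $\mathbb EZ_1^2\le4D^2\Sigma$ and $\mathbb EZ_2\le\Sigma$. Since $V_0\le D^2/2$, (15) shows that $\tau\le T$ forces $Z_1+Z_2>3D^2/2$. Thus

$$\mathbb P(\tau\le T)\le\mathbb P(Z_1>D^2)+\mathbb P(Z_2>D^2/2)\le\frac{6\Sigma}{D^2}=\frac{81T^3B^2}{(\vartheta ND)^2}.$$

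In the deterministic case, $e^t=p(v^t)-Y_N(v^t)$, and (9) gives

$$\sum_{t<\min(\tau,T)}\alpha_t\|e^t\|\le \frac{T^2B}{\vartheta N}\le \frac D2.$$

Then $Z_1+Z_2\le5D^2/4$, so $\tau>T$.

Suppose now that $\tau>T$, and write $v=x^T$ and $p=p(v)$. Then $\|v\|\le3D$ and

$$\Phi_\mu(v)-\Phi_\mu(x_\mu^*)\le\frac{32D^2}{T^2}. \tag{16}$$

Since $\Phi_\mu(x_\mu^*)\le\Phi_\mu(x^*)$ and $H(p)\ge F^*$, it follows that

$$\frac\vartheta2\|p-v\|^2\le\Psi_v(p)-F^*\le\vartheta D^2\Big(\frac{32}{T^2}+\frac\mu2\Big).$$

We have $f(\hat y)+g(\hat y)=\Psi_v(\hat y)-\frac\vartheta2\|\hat y-v\|^2$, and by (9),

$$0\le\frac\vartheta2\|\hat y-v\|^2\le\frac{64B^2}{\vartheta N^2}+2\big(\Psi_v(p)-F^*\big).$$

Together with the last two bounds in (9), these relations give (13).

If $\mu>0$, strong convexity and (16) give $\|v-x_\mu^*\|\le8D/(T\sqrt\mu)$. Then (14) follows from (9) and $\|p-x^*\|\le\|v-x^*\|$. $\square$

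We can now state the result for the synchronous algorithm.

**Theorem 1.** *Under Assumptions 1, 2 and 4, Algorithm 1 satisfies $\hat y_i^k\to\bar x^*$ almost surely for every agent $i$. Moreover, almost surely,*

$$\Big|\sum_iF_i(\hat y_i^k)-F^*\Big|=O\big(k^{-4/5}\log^{9/5}k\big),\qquad \|K\hat y^k\|=O\big(k^{-6/5}\big), \tag{17}$$

*with constants that depend on the problem and on the realization. The deterministic variant also converges to $\bar x^*$, with objective error $O(k^{-2/3}\log^{5/3}k)$.*

**Proof.** In stage $q$, the failure probability in Lemma 7 is at most $81B^2/(\vartheta Dq)^2$. By the Borel–Cantelli lemma, (13) and (14) hold almost surely for all large $q$.

We have $T\sqrt\mu=\sqrt q\to\infty$ and $\mu\to0$. Convergence therefore follows from (14) and Lemma 2. By (13), stage $q$ has objective error $O(q16^{-q})$ and consensus error $O(q^{-2}64^{-q})$.

The first $q+1$ stages use $O(4^q)$ draws of $J$. By the strong law of large numbers, they almost surely take $O(q32^q)$ rounds. So if stage $q$ is the last one completed at round $k$, then

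$$32^q\le k\le Cq32^q$$

for an almost surely finite $C$. This gives (17).

In the deterministic variant, $N/T^2=q$, so Lemma 7 applies for all large $q$. There $64^q\le k\le Cq64^q$, which gives the last claim. $\square$

The asynchronous result follows by counting rounds.

**Theorem 2.** *Under Assumptions 1–4, every agent's estimate in Algorithm 2 converges almost surely to $\bar x^*$. The bounds (17) hold almost surely when $k$ counts ticks and $\hat y^k$ denotes the output of the last stage completed by all agents.*

**Proof.** Round by round, Algorithm 2 computes the same vectors as Algorithm 1.

Divide time into consecutive intervals, each ending as soon as every agent has been active in it. Their lengths are independent and identically distributed, with mean at most $\sum_i1/\pi_i$. An agent with the smallest counter always holds the messages it needs, so the smallest counter increases in every interval.

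By the strong law of large numbers, there is $c>0$ such that, almost surely, all agents have completed at least $ck$ rounds at every sufficiently large tick $k$. The claims now follow from Theorem 1. $\square$

## 5. Communication Complexity

We now show that the exponent $4/5$ reflects the difficulty of the problem. Fix $L,R>0$, $0\le\ell\le L$ and $M\ge4LR$.

**Definition 1.** *The class $\mathcal P(L,\ell,M,R)$ consists of the problems (2), in any dimension, that satisfy the following conditions.*

1. *$g_i=\delta_X+h_i$, where $X\subseteq\{x:|x|\le R\}$ is a common nonempty closed convex set, and $h_i$ is convex and $M$-Lipschitz.*
2. *$\nabla f_i$ is $L$-Lipschitz, $|\nabla f_i|\le M$ on $X$, and $f_i+\frac\ell2|\cdot|^2$ is convex.*
3. *$F$ is convex.*

*A point $\bar x$ is an $\varepsilon$-solution if $F(\bar x)-F^*\le m\varepsilon$.*

Every problem in this class satisfies Assumption 2. We measure local non-convexity at accuracy $\varepsilon$ by

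$$Q=\max\{1,\ \ell R^2/\varepsilon\}.$$

### 5.1. Upper Bound

**Theorem 3.** *Let Assumption 1 hold and let $0<\varepsilon\le LR^2$. Take $\gamma_i=2/L$ and edge weights as in Assumption 4. There is a single stage, with parameters depending only on $(L,\ell,M,R,\chi,\varepsilon)$, that has the following property on $\mathcal P(L,\ell,M,R)$. With probability at least $4/5$, it ends within*

$$C\sqrt\chi\ \frac{MR}{\varepsilon}\ Q^{1/4} \tag{18}$$

*rounds, and the mean $\bar y$ of the agents' outputs is an $\varepsilon$-solution. Here $C$ is an absolute constant.*

**Proof.** Write $\gamma=2/L$ and take $D^2=mLR^2/2$. In (8), we may choose $\sigma_i=h_i'+\nu/m$, where $h_i'\in\partial h_i(\bar p)$ and $\nu$ is normal to $X$ at $\bar p$. The term $\gamma\nu/m$ is the same for all agents. Hence $s$ is the orthogonal projection onto $(\ker K)^\perp$ of the vector with blocks $\gamma(\nabla f_i(\bar p)+h_i')+\vartheta(\bar p-v_i)$. By (7),

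$$\|s\|\le2M\sqrt{m\gamma}+16D\le\frac{8DM}{LR}.$$

Thus Lemma 4 holds with $B=8\sqrt\chi\,DM/(LR)$, which is at least $32D$. Choose

$$\mu=0,\qquad \vartheta=\frac{4Q\varepsilon}{LR^2},\qquad T=\lceil9\sqrt Q\rceil,\qquad N=\Big\lceil\frac{30T^{3/2}B}{\vartheta D}\Big\rceil .$$

Then $2\gamma\ell\le\vartheta\le4$ and $\vartheta D^2=2mQ\varepsilon$. By Lemma 7, (13) fails with probability at most $0.09$.

Each $F_i$ is $2M$-Lipschitz on $X$, and $X$ contains every $\hat y_i$. On the event (13),

$$F(\bar y)-F^*\le f(\hat y)+g(\hat y)-F^*+2M\sqrt{m\gamma\chi}\,\|K\hat y\|\le\frac{32\vartheta D^2}{T^2}+\frac{144B^2}{\vartheta N^2}\le\frac{33\vartheta D^2}{T^2}\le m\varepsilon .$$

The expected number of rounds is $4NT+N\le5NT$. By Markov's inequality, at most $50NT$ rounds are used with probability at least $0.9$. Finally,

$$\frac{B}{\vartheta D}=\frac{2\sqrt\chi\,MR}{Q\varepsilon}\ge1,$$

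so $NT=O(\sqrt\chi\,MR\,Q^{1/4}/\varepsilon)$. $\square$

For $\ell=0$, (18) is the known order $\sqrt\chi\,MR/\varepsilon$ of the locally convex case [5,6].

### 5.2. Lower Bound

We use a linear-span model of the kind introduced in [4,5].

**Definition 2.** *In a linear-span method, each agent has a memory subspace of $\mathbb R^n$, initially $\{0\}$. Between rounds, agent $i$ may enlarge it any finite number of times by $\nabla f_i(v)$ or $\operatorname{prox}_{\eta g_i}(v)$, with $v$ in its memory and $\eta>0$. In a round, it may add the entire memories of its neighbors. The output lies in the sum of all memories. All choices may be adaptive and random.*

This model contains our stages, as well as the methods of [1–3] started from zero.

**Theorem 4.** *Let $\mathcal G$ be the path on $m\ge2$ vertices, and let $0<\varepsilon\le\ell R^2/500$. There is a problem in $\mathcal P(L,\ell,M,R)$ on which every linear-span method needs at least*

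$$c\,m\ \frac{MR}{\varepsilon}\ \frac{Q^{1/4}}{\sqrt{\log Q}} \tag{19}$$

*rounds to output an $\varepsilon$-solution. Here $c>0$ is an absolute constant.*

On the path, the weights $\lambda_{ij}=L/8$ satisfy Assumption 4 and give $1/\chi=\sin^2(\pi/(2m))$. Hence $\sqrt\chi\le m$, and (18) and (19) differ by a factor $O(\sqrt{\log Q})$.

**Proof.** *Step 1: construction.* Set

$$T=\Big\lfloor\sqrt{Q/500}\Big\rfloor,\qquad N=\Big\lceil\frac{M}{\ell R}\,\frac{T^{3/2}}{\sqrt{\log(1+T)}}\Big\rceil,\qquad \kappa=\frac{R}{\sqrt{3T^3}}.$$

Then $T\ge1$ and $N\ge2$. Let $n=NT+1$, with coordinates $a=0,\dots,NT$. Introduce scaled variables $\xi_a$ by

$$x_a=\kappa\,\xi_a\ \ \text{if $N$ divides $a$},\qquad x_a=\kappa\,\xi_a/\sqrt N\ \ \text{otherwise},$$

and let

$$X=\{x:\ T\ge\xi_0\ge\xi_1\ge\dots\ge\xi_{NT}\ge0\}.$$

On $X$ we have $|x|^2\le\kappa^2T^2(2T+1)\le R^2$.

Put $b_j=\xi_{jN}$ for $0\le j\le T$. For $1\le j\le T$, let $I_j=\{(j-1)N+1,\dots,jN\}$ and

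$$d_j=\sum_{a\in I_j}(\xi_{a-1}-\xi_a)=b_{j-1}-b_j,\qquad c_j=\sum_{a\in I_j}(-1)^a(\xi_{a-1}-\xi_a).$$

On $X$ we have $|c_j|\le d_j\le b_{j-1}$. With $\psi(d)=d-\log(1+d)$, define

$$G_\pm(x)=-\frac{b_0}4+\sum_{j=1}^T\Big[\frac{\psi(d_j)}2+\frac{c_j^2/4\pm c_jd_j}{1+b_{j-1}}\Big]. \tag{20}$$

These functions are smooth on a neighborhood of $X$.

Let $m_0=\max\{1,\lfloor m/3\rfloor\}$, so that $m_0\ge m/5$. The first $m_0$ agents form the group $\mathcal V_+$, and the last $m_0$ agents form $\mathcal V_-$. The distance between the groups is $\Delta=m-2m_0+1\ge m/3$. An agent in $\mathcal V_\pm$ holds

$$f_i(x)=-\frac\ell2|x|^2,\qquad h_i(x)=\frac{\ell\kappa^2}8G_\pm(x)+\frac\ell2|x|^2\quad(x\in X).$$

All other agents hold $f_i=h_i=0$. In every case $g_i=\delta_X+h_i$.

*Step 2: the problem belongs to the class.* The conditions on $f_i$ are immediate. On $X$,

$$F=\frac{m_0\ell\kappa^2}8(G_++G_-),\qquad G_++G_-=-\frac{b_0}2+\sum_j\Big[\psi(d_j)+\frac{c_j^2}{2(1+b_{j-1})}\Big]. \tag{21}$$

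This is convex, because $\psi$ and quadratic-over-linear functions are convex.

For convexity of $h_i$, write $c_j^2/4\pm c_jd_j=(d_j\pm c_j/2)^2-d_j^2$. Thus $G_\pm$ is a convex function minus $\sum_jd_j^2/(1+b_{j-1})$. Let $\omega_j=d_j/(1+b_{j-1})\in[0,1]$. The second derivative of the subtracted sum in a direction $\dot x$ is

$$\sum_j\frac{2\big((1-\omega_j)\dot b_{j-1}-\dot b_j\big)^2}{1+b_{j-1}}\le8\sum_{j=0}^T\dot b_j^2\le\frac{8|\dot x|^2}{\kappa^2}.$$

Hence $h_i$ is convex on $X$.

For the Lipschitz constant, regard $G_\pm$ as a function of the vectors $b$ and $c$. On $X$,

$$|\partial G_\pm/\partial b_j|\le5,\qquad |\partial G_\pm/\partial c_j|\le\tfrac32\omega_j.$$

Moreover,

$$\sum_j\omega_j^2\le\sum_j\omega_j\le\sum_j\log\frac{1+b_{j-1}}{1+b_j}\le\log(1+T).$$

The linear map $x\mapsto b$ has norm $1/\kappa$. By the Cauchy–Schwarz inequality,

$$\sum_jc_j^2\le4N\sum_a\xi_a^2\le\frac{4N^2|x|^2}{\kappa^2},$$

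so the map $x\mapsto c$ has norm at most $2N/\kappa$. The gradient of the expression defining $h_i$ therefore has norm at most

$$\ell R+\frac{\ell\kappa}8\Big(5\sqrt{2T}+3N\sqrt{\log(1+T)}\Big)\le2\ell R+\frac M2\le M$$

on $X$. The formula $\inf_{y\in X}\{h_i(y)+M|x-y|\}$ extends $h_i$ to a convex $M$-Lipschitz function on $\mathbb R^n$ without changing $g_i$.

*Step 3: invariant subspaces.* For $1\le a\le NT$, let

$$E_a=\{x:\ x_{a'}=0\text{ for all }a'\ge a\}.$$

We say that an agent *preserves* $E_a$ if its gradient and its proximal operators map $E_a$ into itself. We claim that agents in $\mathcal V_+$ preserve $E_a$ for odd $a$, agents in $\mathcal V_-$ preserve it for even $a$, and all other agents preserve every $E_a$. Only the proximal operators need an argument.

Fix $a\in I_j$, the sign $\varsigma$ with $\varsigma(-1)^a=-1$, and a point $x\in X\cap E_a$. For $a\le a'\le NT$, consider the direction that raises each of $\xi_a,\dots,\xi_{a'}$ at unit speed. We show that the derivative of $G_\varsigma$ at $x$ in this direction is nonnegative.

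The variables $b_0,\dots,b_{j-1}$ and the terms of (20) with index below $j$ do not change. The terms with index above $j$ have zero gradient at $x$, because their $c$ and $d$ vanish. In term $j$ we have $b_j=0$, so $d:=d_j=b_{j-1}$. Put $\tilde c=\varsigma c_j$, so that $|\tilde c|\le d$. With $b_{j-1}$ held fixed, the partial derivatives of this term are

$$\partial_{\tilde c}=\frac{d+\tilde c/2}{1+d}\ge0,\qquad \partial_d=\frac{d/2+\tilde c}{1+d}.$$

If $a'<jN$, then $d$ is constant and $\tilde c$ moves at speed $0$ or $2$. If $a'\ge jN$, then $d$ moves at speed $-1$ and $\tilde c$ at speed $1$, and the derivative equals

$$\frac{d-\tilde c}{2(1+d)}\ge0.$$

So the derivative is nonnegative in both cases.

Now let $i\in\mathcal V_\varsigma$, $v\in E_a$ and $\eta>0$. Let $x$ minimize

$$\varphi=\frac{\ell\kappa^2}8G_\varsigma+\frac\ell2|\cdot|^2+\frac1{2\eta}|\cdot-v|^2$$

over $X\cap E_a$. Take any $y\in X$, and obtain $y'$ by setting its coordinates $a,a+1,\dots$ to zero. Then $y'\in X\cap E_a$, so $\nabla\varphi(x)^{\mathrm T}(y'-x)\ge0$.

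The vector $y-y'$ is a nonnegative combination of the directions considered above, and it is orthogonal to $x$ and $v$. Hence $\nabla\varphi(x)^{\mathrm T}(y-y')\ge0$ as well. Since $\varphi$ is convex on $X$, the point $x$ minimizes it over all of $X$. That is, $\operatorname{prox}_{\eta g_i}(v)=x\in E_a$.

The same argument with $\varphi=\frac1{2\eta}|\cdot-v|^2$ covers the agents outside the two groups.

*Step 4: propagation.* Let $k_a$ be the number of rounds completed when some memory first leaves $E_a$. By Step 3, only one of the two groups can leave $E_a$ by local computation. By induction on the rounds, an agent at distance $r$ from that group stays in $E_a$ until $k_a+r$ rounds have been completed.

The first departure from $E_{a+1}$ must occur in the other group. That group preserves $E_a$, so it must first receive a vector outside $E_a$. Hence $k_{a+1}\ge k_a+\Delta$.

With fewer than $(NT-1)\Delta$ rounds, the output therefore lies in $E_{NT}$, where $b_T=0$.

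*Step 5: the gap.* Outside $X$ we have $F=+\infty$. Let $x\in X$ with $b_T=0$. Then $\sum_jd_j=b_0\le T$. Jensen's inequality, the bound $\psi(d)\ge d^2/4$ on $[0,1]$, and (21) give

$$(G_++G_-)(x)\ge-\frac{b_0}2+\frac{b_0^2}{4T}\ge-\frac T4 .$$

At the point with all $\xi_a=T$, the value of $G_++G_-$ is $-T/2$. Thus

$$\frac{F(x)-F^*}m\ge\frac15\cdot\frac{\ell\kappa^2}8\cdot\frac T4=\frac{\ell R^2}{480T^2}>\varepsilon .$$

So at least $(NT-1)\Delta\ge mNT/6$ rounds are needed. Since $T\ge\frac12\sqrt{Q/500}$, $\log(1+T)\le\log Q$ and $M/(\ell R)=MR/(\varepsilon Q)$, this proves (19). $\square$

## 6. Conclusions

Under Assumptions 1, 2 and 4, convexity of the total objective is enough for exact distributed composite optimization with local step-sizes. This holds synchronously and, under Assumption 3, with random activation.

On the Lipschitz class of Definition 1, local non-convexity multiplies the communication bound by $Q^{1/4}$, where $Q=\max\{1,\ell R^2/\varepsilon\}$. For linear-span methods on paths, in high dimension and for $Q\ge500$, this factor is necessary up to $\sqrt{\log Q}$.

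Several questions remain open. We do not know whether a deterministic method can attain the exponent $5/4$, or whether the logarithmic gap can be closed. Our lower bound uses a common constraint set and a non-convex sum $\sum_if_i$, so it does not settle the complexity when either feature is excluded. Finally, Algorithm 2 waits for its neighbors, and a version without waiting would be useful.
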